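# CLASSIFICATION UNDER UNKNOWN AFFINE SYMMETRY WITH $d+1$ DEPTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We construct $d+1$ affine invariant, Lipschitz, weakly continuous and $\sqrt n$-consistent depth functions on $\mathbb R^d$ with the following property. For every absolutely continuous distribution and almost every point, the points with the same depths form its orbit under the affine symmetry group of the distribution. The density is therefore almost everywhere a function of these depths. No $d$ depth functions of this regularity can do the same. With the new depths, the $k$ nearest depth neighbours classifier and its fixed-width variant are Bayes consistent for all absolutely continuous classes. For Lipschitz densities with exponential tails, the excess risk of the fixed-width variant is $O_P(n^{-1/(m+2)})$ up to a logarithmic factor, where $m$ bounds the codimension of the generic orbits of the unknown groups. This exponent is optimal. The construction is probabilistic, and the constants in the rate depend on the distributions.

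*Keywords:* Bayes classifier, data depth, depth neighbourhood, symmetry, universal consistency

*Classification:* 62H30, 62G20

## 1. INTRODUCTION

Data depth replaces a point of $\mathbb R^d$ by its centrality with respect to a distribution. This number does not depend on the coordinates and can be estimated without smoothing, which makes it an attractive input for a classifier. However, the Bayes rule compares densities, and the density need not be a function of the depth. The optimality results for the max-depth classifier [12] and the DD-classifier [14] therefore assume elliptical symmetry. The halfspace depth fails to follow the density even for $l_p$-symmetric distributions with $p\ne2$, see [10].

Vencálek and Hlubinka [19] proposed the $k$ nearest depth neighbours (kNDN) classifier, built on the depth neighbourhoods of [11]. The neighbours of a point are the points of similar depth, however far away they lie. The aim was a rule that is as versatile as the classical nearest neighbour method and also profits from symmetry. They proved agreement with the Bayes rule for elliptical classes and suggested localising the depth in other cases. The depth-based rules known to be consistent in general [15, 16] are indeed local, so their neighbourhoods no longer follow the symmetry.

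The present paper shows that both aims can be met by global depths, and it determines how many are needed.

- One fixed family of $d+1$ depth functions recovers, almost everywhere, the orbits of the symmetry group of every absolutely continuous distribution. On average, a depth neighbourhood of width $r$ stays within distance $r$ of the orbit, up to a logarithmic factor.
- No $d$ Lipschitz, weakly continuous depth functions determine every density.
- The resulting classifiers are consistent for all densities. For Lipschitz densities with exponential tails, their rates depend on the codimension of the orbits instead of $d$. Each class may have its own group, and no group is estimated.

Several depths were combined for practical purposes in [8]. In regression, rates governed by the orbit space are known for a given group [18]. Christie and Aston [7] obtain them uniformly over Hölder classes for an unknown subgroup of a given Lie group, by searching over subgroups; see also [17]. Here a fixed finite list of depths replaces the search.

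It is also known that generic measurements, slightly more numerous than the dimension, identify almost every point of one given space [5]. Analogous results hold for finite-dimensional analytic families [1]. Our difficulty is to serve all distributions with the same functions, and with a nearly Lipschitz inverse. We combine multiscale bumps in the manner of Assouad [3], the ball carving of [4], and a moment argument modelled on local nondeterminism [6].

Section 2 fixes the setting. Section 3 contains the construction and the theorems, and Section 4 gives examples and limitations. All proofs are in the Appendix.

## 2. THE DEPTH, SYMMETRY AND SUPERVISED CLASSIFICATION

Consider $K\ge2$ classes with priors $\pi_i>0$ and distributions $P_i$ having densities $f_i$ with respect to the Lebesgue measure $\lambda$ on $\mathbb R^d$. The training set consists of $n$ independent labelled observations. The misclassification probability of a classifier $c$ exceeds that of the Bayes rule by

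$$\mathcal E(c)=\int\Big(\max_i\pi_if_i(x)-\pi_{c(x)}f_{c(x)}(x)\Big)\,dx. \tag{1}$$

Let $\mathcal P$ be the set of all distributions on $\mathbb R^d$. Let $\mathcal V$ consist of those that give mass less than $(j+2)/(d+2)$ to every affine subspace of dimension $j<d$. This set is weakly open and contains all absolutely continuous distributions.

We use the following result from [9]. The location and scatter M-functionals $\mu(P)$, $\Sigma(P)$ based on the $t_2$ likelihood are defined on $\mathcal V$, with $\Sigma(P)$ positive definite. They are affine equivariant and weakly continuous, and their values at the empirical distribution $P_n$ are $\sqrt n$-consistent.

Put $z_P(x)=\Sigma(P)^{-1/2}(x-\mu(P))$, and let $Q_P$ be the image of $P$ under $z_P$. An affine change of coordinates replaces $(z_P(x),Q_P)$ by $(Uz_P(x),UQ_P)$ for some $U$ in the orthogonal group $\mathbb O$.

The *symmetry group* $G(P)$ consists of the affine bijections that preserve $P$. The map $z_P$ conjugates it to the compact group $G_Q=\{U\in\mathbb O:UQ=Q\}$, where $Q=Q_P$. We write

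$$m(P)=d-\max_x\dim G(P)x\in\{1,\dots,d\}.$$

**Definition 2.1.** A function $D:\mathbb R^d\times\mathcal V\to[0,1]$ is a *regular depth* if:

- (D1) it is affine invariant;
- (D2) $D(\cdot;P)$ vanishes at infinity and does not increase along rays from a deepest point, which is the centre if $P$ is centrally symmetric;
- (D3) $D(x;\cdot)$ is weakly continuous, and every $P$ has a weak neighbourhood on which the functions $D(\cdot;P')$ share a Lipschitz constant;
- (D4) $D(\cdot;P_n)-D(\cdot;P)=O_P(n^{-1/2})$ uniformly on bounded sets.

Conditions (D1) and (D2) are the axioms of [21]. Conditions (D3) and (D4) express that the depth is global. In particular, they exclude the density itself.

## 3. CLASSIFICATION USING SEVERAL DEPTH FUNCTIONS

### 3.1. Construction of the classifiers

Our depths have the usual form $D_j=1/(1+\Phi_j)$, and we compare points through the outlyingness vector $\Phi=(\Phi_0,\dots,\Phi_d)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $B_R=\{x:|x|\le R\}$. The depth neighbourhood of $x$ is

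$$L(x,\epsilon;P)=\{y:\|\Phi(y;P)-\Phi(x;P)\|\le\epsilon\}. \tag{2}$$

Split the training set into three parts of size $\lfloor n/3\rfloor$. The first part gives empirical distributions $\widehat P_i$ of the classes and neighbourhoods $L_i(x,\epsilon)=L(x,\epsilon;\widehat P_i)$. With probability tending to one all $\widehat P_i$ lie in $\mathcal V$; otherwise we classify arbitrarily.

Let $N_i(x,\epsilon)$ count the points of class $i$ from the second part that lie in $L_i(x,\epsilon)$. Let $\epsilon_{i,k}(x)\in[0,\infty]$ be the smallest width at which this count reaches $k$. The *kNDN classifier* is the rule of [19],

$$c(x)=\arg\min_i\lambda\big(L_i(x,\epsilon_{i,k}(x))\big). \tag{3}$$

Its *fixed-width variant* is

$$c(x)=\arg\max_i\frac{N_i(x,\epsilon)}{\lambda(L_i(x,\epsilon))}. \tag{4}$$

The parameter $k\in\{1,\dots,n\}$, or $\epsilon\in\{1,1/2,\dots,1/n\}$, is chosen to minimise the number of errors on the third part. Ties are resolved by the smallest index.

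### 3.2. Depth functions

For $Q,Q'\in\mathcal P$ put

$$u_Q(a)=\int e^{a\cdot z-|z|^2}\,Q(dz),\qquad \Delta(Q,Q')=\sup_{|a|\le1}|u_Q(a)-u_{Q'}(a)|.$$

By uniqueness of the Laplace transform, $\Delta$ is a metric, and it is $\mathbb O$-invariant. On $Y=\mathbb R^d\times\mathcal P$ we use the pseudometric

$$\varrho\big((z,Q),(z',Q')\big)=\min_{U\in\mathbb O}\big(|Uz-z'|^2+\Delta(UQ,Q')^2\big)^{1/2}. \tag{5}$$

It satisfies $\varrho\ge\big||z|-|z'|\big|$.

**Lemma 3.1.** For every integer $s\ge1$ there are a positive integer $J_s\le C_ds^{d+1}$ and a finite family $\mathcal C_s$ of finite subsets of $Y$, called clusters, such that:

- (a) every $(z,Q)$ with $|z|\le2^s$ is within $2^{-s-1}$ of a cluster;
- (b) every cluster has diameter at most $4J_s2^{-s}$;
- (c) the clusters can be given $J_s$ colours so that distinct clusters of the same colour are more than $2^{1-s}$ apart.

Fix such families. To each $\Gamma\in\mathcal C_s$ attach the bumps

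$$b_\Gamma(w)=\big(2^{-s}-\varrho(w,\Gamma)\big)_+,\qquad b^*_\Gamma(w)=\big(4^{-s}-\varrho(w,\Gamma)^2\big)_+,$$

and a coefficient $\xi_\Gamma$. The coefficients are independent and uniform on $[0,1]^{d+1}$. They are drawn once, independently of any data. Put

$$H=\sum_{s\ge1}\frac1{4s^2J_s}\sum_{\Gamma\in\mathcal C_s}\xi_\Gamma b_\Gamma,$$

and define $H^*$ in the same way from the bumps $b^*_\Gamma$. For $j=0,\dots,d$ let

$$\Phi_j(z,Q)=|z|+H_j(z,Q)-H_j(0,Q),\qquad \Phi_j^*(z,Q)=|z|^2+H_j^*(z,Q). \tag{6}$$

Evaluation at $(z_P(x),Q_P)$ gives two outlyingness vectors $\Phi(x;P)$ and $\Phi^*(x;P)$. We call the corresponding depths the *main family* and the *convex family*. Either may be used in (2).

### 3.3. Depth neighbourhoods and orbits

By affine invariance, $L(x,0;P)$ contains the orbit $G(P)x$. The distance by which a neighbourhood strays from this orbit is

$$\omega(x,r;P)=\sup\{\operatorname{dist}(y,G(P)x):y\in L(x,r;P)\}.$$

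**Theorem 3.2.** Both families consist of regular depths, and the convex family has convex central regions. For almost every choice of the coefficients, the following statements hold simultaneously for all $P\in\mathcal V$.

(i) For both families, $L(x,0;P)=G(P)x$ for $\lambda$-almost every $x$.

(ii) For the main family there is $C_P<\infty$ such that

$$\int_{B_R}\omega(x,r;P)\,dx\le C_P\,r\,\big(R\log(1/r)\big)^{\gamma}\qquad(R\ge2,\ 0<r\le1/2), \tag{7}$$

where $\gamma$ depends only on $d$.

From now on the coefficients are fixed so that these statements hold.

Every affine invariant depth is constant on orbits, and so is a suitable version of the density. By (i), all of them are almost everywhere functions of our $d+1$ depths. These functions may be taken Borel, by Lusin's theorem. The next result shows that the number $d+1$ is minimal and that the exceptional null set is unavoidable.

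**Theorem 3.3.** (i) For any $d$ regular depths there is an absolutely continuous $P$ whose density is not almost everywhere equal to a Borel function of $(D_1(\cdot;P),\dots,D_d(\cdot;P))$.

(ii) For any finite family of regular depths there are an absolutely continuous $P$ with trivial symmetry group and two distinct points at which all the depths agree.

### 3.4. Optimality of the classifiers

**Theorem 3.4.** (i) With either family, the classifiers (3) and (4) satisfy $\mathcal E\to0$ in probability, for arbitrary densities $f_1,\dots,f_K$.

(ii) Use the main family. Suppose that the densities are Lipschitz and that $P_i(\mathbb R^d\setminus B_t)\le Ce^{-ct}$ for all $i,t$ and some $C,c>0$. Put $m=\max_im(P_i)$. Then

$$\mathcal E=O_P\big(n^{-1/(m+2)}(\log n)^{\gamma'}\big)\ \text{ for (4)},\qquad \mathcal E=O_P\big(n^{-1/(m+3)}(\log n)^{\gamma'}\big)\ \text{ for (3)},$$

where $\gamma'$ depends only on $d$.

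(iii) Let $1\le m\le d$. For every sequence of classifiers there is a two-class problem with compactly supported Lipschitz densities and $m(P_i)\le m$ in which $\mathcal E$ is not $o_P\big(n^{-1/(m+2)}(\log n)^{-2}\big)$.

The problems in (iii) are all invariant under one fixed group. Advance knowledge of that group would therefore not improve the exponent attained by (4).

## 4. EXAMPLES AND PRACTICAL ISSUES

An elliptical distribution has $m(P)=1$, which is the case treated in [19]. After a linear change of coordinates, a skew-normal distribution is invariant under rotations about an axis, so $m(P)\le2$. A mixture of $p$ normal distributions with a common covariance matrix has $m(P)\le p$, although its level sets need not be convex or connected.

Thus, if each class is normal, skew-normal or such a mixture with two components, then (4) has excess risk $O_P(n^{-1/4})$ up to logarithms, in every fixed dimension. The axes and scatter matrices may differ between the classes, so the Bayes rule itself need not have any symmetry.

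The results have the following limitations.

- *Computation.* The clusters come from very large nets. We do not provide an efficient algorithm.
- *Uniformity.* The constant $C_P$ deteriorates when $P$ is close to a distribution with a larger group, see (11). The rates hold for each fixed problem, and we do not claim them uniformly over a Lipschitz ball.
- *Shape of the regions.* The main family has star-shaped central regions. For the convex family we prove consistency but not the rates of Theorem 3.4(ii).
- *Fixed $k$.* For rule (3) the exponent is free of $d$, but it is smaller than the optimal exponent proved for (4).

## 5. CONCLUDING REMARKS

The restriction of global depth methods to special models is a consequence of using too few depths. Exactly $d+1$ regular depth functions are needed to determine every density. They can be chosen so that depth neighbourhoods follow whatever affine symmetry the distribution has.

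This does not conflict with the theorem of Zakai and Ritov [20] that consistent classifiers are localisable. That theorem concerns the classifier as a whole, and it does not force the depths to be local.

It remains open whether (7) can hold with convex central regions, or with depths that are cheap to compute.

## APPENDIX

**Proof of Lemma 3.1:** Write $u_Q(a)=\sum_\alpha c_\alpha(Q)a^\alpha$. On the complex polydisc $|a_i|\le2$ we have $|u_Q|\le e^d$, so Cauchy's estimate gives

$$|c_\alpha(Q)|\le e^d2^{-|\alpha|}. \tag{8}$$

Truncate the series at $|\alpha|\le Cs$ and round the remaining coefficients to multiples of $2^{-Cs}$. This shows that every subset of $\mathcal P$ has a $2^{-s}$-net consisting of at most $2^{Cs^{d+1}}$ of its own elements. Hence $B_{2^s}\times\mathcal P$ has a $2^{-s-1}$-net with fewer than $2^{J_s}$ points, where $J_s\le C_ds^{d+1}$.

Put $t=2^{1-s}$ and declare all points of this net available. Choose an available point, and let $S_j$ be the set of available points within distance $jt$ of it. There is $j<J_s$ with $\#S_{j+1}\le2\#S_j$. Make $S_j$ a cluster, declare $S_{j+1}$ unavailable, and continue until no point is available.

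The clusters so obtained are more than $t$ apart and contain at least half of the points. Give them the first colour, and repeat the procedure with the unclustered points. After $J_s$ rounds no point remains. □

**Proof of Theorem 3.2:**

*Step 1: Regularity.* All bumps are 1-Lipschitz. Bumps of one scale and colour are positive on disjoint sets. In each coordinate, the sum of their multiples $\xi_\Gamma b_\Gamma$ is therefore also their maximum, and it is 1-Lipschitz. Since $\sum_s1/(4s^2)<1/2$, the coordinates of $H$ and $H^*$ are $1/2$-Lipschitz, with values in $[0,1]$. Consequently

$$|z|/2\le\Phi_j(z,Q)\le3|z|/2,\qquad \|\Phi(w)-\Phi(w')\|\le2\varrho(w,w'), \tag{9}$$

and $\Phi_j$ increases strictly along rays from the origin. Also, $\Phi^*$ is $(2R+1)$-Lipschitz on $B_R\times\mathcal P$.

By (5), the function $z\mapsto|z|^2+b_\Gamma^*(z,Q)$ is the maximum of $|z|^2$ and a family of affine functions, so it is convex. It remains convex when the bump is multiplied by a number in $[0,1]$. Taking maxima within each colour, and summing with total weight less than $1/2$, shows that $\Phi_j^*(\cdot,Q)$ is strictly convex. If $Q$ is symmetric about the origin, this function is even and has its minimum there.

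Since $\varrho$ does not distinguish $(z,Q)$ from $(Uz,UQ)$, we obtain (D1) and (D2). Each $c_\alpha$ is weakly continuous, so weak convergence implies convergence in $\Delta$, by (8). Together with the continuity of $\mu$ and $\Sigma$, this gives (D3).

For (D4) we may assume $\mu(P)=0$ and $\Sigma(P)=I$. Applying (8) to point masses shows that $c_\alpha(P_n)$ is an average of independent variables bounded by $e^d2^{-|\alpha|}$. Thus $\mathsf E\Delta(P_n,P)\le Cn^{-1/2}$.

The function $\exp(a\cdot(Mz+v)-|Mz+v|^2)$ has bounded derivatives in $(M,v)$ near $(I,0)$, uniformly in $z$ and $|a|\le1$. Hence $\Delta(Q_{P_n},P_n)=O_P(n^{-1/2})$. The Lipschitz bounds now give (D4) for both families. For the main family they give

$$\sup_y\frac{\|\Phi(y;P_n)-\Phi(y;P)\|}{1+|y|}=O_P(n^{-1/2}). \tag{10}$$

*Step 2: Comparison with the distance to an orbit.* Let $\mathcal Q_l$ be the set of $Q\in\mathcal P$ such that, in the operator norm,

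$$\operatorname{dist}(U,G_Q)\le l\,\Delta(UQ,Q)\qquad\text{for all }U\in\mathbb O. \tag{11}$$

We claim that every $Q$ belongs to $\mathcal Q_l$ for all large $l$. Let $\mathfrak p$ be a complement of the Lie algebra of $G_Q$ in the space of skew-symmetric matrices. Every $U$ near $G_Q$ equals $e^Ag$ with $g\in G_Q$ and a small $A\in\mathfrak p$. Then, uniformly in $|a|\le1$,

$$u_{UQ}(a)-u_Q(a)=-\nabla u_Q(a)\cdot Aa+O(|A|^2).$$

If the linear term vanishes on the unit ball, then $u_Q$ is invariant under all $e^{tA}$, which forces $A=0$. So $\Delta(UQ,Q)\ge c|A|$ near $G_Q$. Away from $G_Q$, the function $\Delta(UQ,Q)$ has a positive lower bound by compactness. The claim follows.

In the rest of the proof let $r=2^{-l}$ and $R\in\{2,4,\dots,2^l\}$. We write $X\lesssim X'$ if $X\le(Rl)^CX'$ with $C$ depending only on $d$. Put $\varrho_Q(x,y)=\varrho((x,Q),(y,Q))$. For $Q\in\mathcal Q_l$ and $x,y\in B_R$, inequality (11) gives

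$$\varrho_Q(x,y)\le\operatorname{dist}(y,G_Qx)\le2Rl\,\varrho_Q(x,y). \tag{12}$$

Fix a maximal $r$-separated subset $\mathcal N_Q$ of $(B_R,\varrho_Q)$. A $\varrho_Q$-ball with centre in $B_R$ and radius $\rho\ge r$ contains $\lesssim(\rho/r)^d$ points of $\mathcal N_Q$. Indeed, by (12) elements of $G_Q$ move these points into a Euclidean ball of radius $2Rl\rho$, where they are still $r$-separated.

*Step 3: The probability of one more near tie.* Fix $Q\in\mathcal Q_l$. For $x,y\in B_R$ consider the event, depending on the coefficients,

$$E_{xy}=\{\|\Phi(x,Q)-\Phi(y,Q)\|\le8Rr\}.$$

Say that an event is *determined by* a finite set $S\subset B_R$ if it depends only on the values $H(z,Q)$, $z\in S$. Thus $E_{xy}$ is determined by $\{x,y\}$.

Let $F$ be determined by $S$, and let $r\le\rho\le2R$. Suppose that one of $x,y$, say $x$, has $\varrho_Q$-distance at least $\rho$ from the other point and from $S$. We claim that

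$$\mathsf P(F\cap E_{xy})\lesssim(r/\rho)^{d+1}\,\mathsf P(F). \tag{13}$$

Take the least $s$ with $2^s\ge R$ and $6J_s2^{-s}<\rho$. Then $s\le Cl$, and minimality gives $2^{-s}\gtrsim\rho$. By Lemma 3.1, some $\Gamma\in\mathcal C_s$ has $b_\Gamma(x,Q)\ge2^{-s-1}$, and the set $\{b_\Gamma>0\}$ has diameter less than $\rho$. So this bump vanishes at $y$ and on $S$.

Condition on all coefficients except $\xi_\Gamma$. This decides $F$. The difference $\Phi(x,Q)-\Phi(y,Q)$ becomes a constant vector plus $\alpha\xi_\Gamma$, with $\alpha\gtrsim\rho$. The conditional probability of $E_{xy}$ is at most $(16Rr/\alpha)^{d+1}$, which proves (13).

*Step 4: Moments.* For $\delta\in\{r,2r,4r,\dots,2R\}$, call $y\in\mathcal N_Q$ a *candidate* for $x$ if $\delta\le\varrho_Q(x,y)\le2\delta$. Let $T=T(Q,R,\delta)$ be the Lebesgue measure of the set of $x\in B_R$ such that $E_{xy}$ occurs for some candidate $y$.

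Put $q=l^{d+2}$, so that $q\lesssim1$. We show that there is $\theta\lesssim r/\delta$ such that

$$\int_{B_R}\sum_{y\text{ candidate}}\mathsf P(F\cap E_{xy})\,dx\le\theta\,\mathsf P(F) \tag{14}$$

whenever $F$ is determined by a set $S$ of at most $2q$ points.

Put $\sigma(z)=\max\{r,\min\{\delta,\varrho_Q(z,S)\}\}$, with $\sigma=\delta$ if $S$ is empty. For every candidate, (13) holds with $\rho=\max\{\sigma(x),\sigma(y)\}$. This follows from Step 3 if $\rho>r$, and it is trivial if $\rho=r$.

For any $\rho\ge r$, the number of candidates with $\sigma(y)\le\rho$ is $\lesssim(\rho/r)^d$. For $\rho<\delta$, apply Step 2 to the balls around the points of $S$. For $\rho\ge\delta$, apply it to the ball of radius $2\delta$ around $x$. Grouping the candidates by the dyadic size of $\sigma(y)/\sigma(x)$ gives

$$\sum_y\Big(\frac r{\max\{\sigma(x),\sigma(y)\}}\Big)^{d+1}\lesssim\sum_{i\ge0}\frac r{2^i\sigma(x)}\lesssim\frac r{\sigma(x)}.$$

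If $\varrho_Q(x,S)\le\rho$, then $|x|$ is within $\rho$ of one of at most $2q$ numbers. The set of such $x\in B_R$ has measure $\lesssim\rho$. There are $O(l)$ dyadic scales between $r$ and $\delta$, and $\delta\le2R$. Therefore $\int_{B_R}dx/\sigma(x)\lesssim1/\delta$, which proves (14).

Next, let $0\le j\le q$ and let $F$ be determined by at most $2(q-j)$ points. Then $\mathsf E[1_FT^j]\le\theta^j\mathsf P(F)$. This follows by induction on $j$ from (14) and

$$\mathsf E[1_FT^j]\le\int_{B_R}\sum_{y\text{ candidate}}\mathsf E[1_{F\cap E_{xy}}T^{j-1}]\,dx.$$

In particular $\mathsf ET^q\le\theta^q$, and hence $\mathsf P(T>2\theta)\le2^{-q}$.

*Step 5: All distributions at once.* Fix an $r$-net of $\mathcal Q_l$ consisting of at most $2^{Cl^{d+1}}$ of its elements. There are $O(l^2)$ pairs $(R,\delta)$, and $\sum_ll^22^{Cl^{d+1}-l^{d+2}}<\infty$. By the Borel–Cantelli lemma, almost surely there is $l_0$ such that

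$$T(Q',R,\delta)\lesssim r/\delta$$

for all $l\ge l_0$, all $Q'$ in the net, and all $R$ and $\delta$.

Let $l\ge l_0$ and $Q\in\mathcal Q_l$. Choose $Q'$ in the net with $\Delta(Q,Q')\le r$. Suppose that $x,y\in B_R$ and $\|\Phi(x,Q)-\Phi(y,Q)\|\le r$. Choose $y'\in\mathcal N_{Q'}$ with $\varrho_{Q'}(y,y')\le r$. Then

$$\|\Phi(x,Q')-\Phi(y',Q')\|\le r+3(2R+1)r\le8Rr,\qquad \varrho_Q(x,y)\le\varrho_{Q'}(x,y')+3r.$$

Either $\varrho_{Q'}(x,y')<r$, or $y'$ is a candidate for $x$ at some scale $\delta$. Taking the supremum over all such $y$ and using (12), we get

$$\int_{B_R}\sup_y\operatorname{dist}(y,G_Qx)\,dx\le2Rl\Big(4r\lambda(B_R)+\sum_\delta2\delta\,T(Q',R,\delta)\Big)\lesssim r.$$

By (9), every point $y$ of a neighbourhood of $x$ of width at most one satisfies $|y|\le3|x|+2$. The restriction $y\in B_R$ is thus void when $|x|\le R/4$ and $R\ge8$.

After rounding $r$ and $R$ to powers of two, this proves (7) in standardised coordinates, except when $r\ge c_P$ or $R\ge c/r$. In those cases (7) follows from $\omega\le4|x|+2$, provided $\gamma\ge d+2$. Returning to the original coordinates changes only $C_P$. This proves (ii), and letting $r\to0$ proves (i) for the main family.

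*Step 6: The convex family.* The bump $b_\Gamma^*$ is positive on the same set as $b_\Gamma$, and $b^*_\Gamma\ge2^{-s}b_\Gamma$. So Step 3 applies to $\Phi^*$ and $H^*$, with $(r/\rho^2)^{d+1}$ in (13).

Put $\eta=r^{1/(2d+3)}$. Define $T$ as in Step 4, but take as candidates all $y\in\mathcal N_Q$ with $\varrho_Q(x,y)\ge\eta$. In the induction we split the integral over $x$ into two parts.

- The points within $\eta$ of $S$ form a set of measure $\lesssim\eta$. For them, bound the indicator of a near tie by one and leave $F$ unchanged.
- For the other points, sum over the $\lesssim r^{-d}$ candidates. This gives a factor $\lesssim r^{-d}(r/\eta^2)^{d+1}=\eta$.

Thus $\mathsf ET^q\le\theta^q$ with $\theta\lesssim\eta$. The net argument of Step 5 now shows that, almost surely, the following holds for every $Q$, every $R$ and all large $l$. The set of $x\in B_R$ tied with some $y\in B_R$ with $\varrho_Q(x,y)\ge\eta+3r$ has measure $\lesssim\eta$.

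Let $l\to\infty$ and then $R\to\infty$. Since $\varrho_Q(x,y)=0$ means $y\in G_Qx$, this proves (i). □

**Proof of Theorem 3.3:** (i) Write $\Psi_P=(D_1(\cdot;P),\dots,D_d(\cdot;P))$. Suppose that every absolutely continuous $P$ has density $g_P\circ\Psi_P$ for some Borel function $g_P$. Let $p$ be the largest rank that the derivative $\nabla\Psi_P$ takes on a set of positive measure for any such $P$, and let $P_0$ attain it.

By (D3), as $P\to P_0$ weakly, $\Psi_P\to\Psi_{P_0}$ locally uniformly, with a common Lipschitz constant. We also use a standard fact about the Brouwer degree. If a continuous map of $\mathbb R^d$ has an invertible derivative at $x_0$, then on a small ball $W$ around $x_0$ it has degree $\pm1$ at all values in a small open cube $V$. The same is true of all maps uniformly close to it on $\overline W$, and these maps send $\partial W$ outside $V$.

*Case $p=d$.* Apply this fact to $\Psi_{P_0}$. Depths are nonnegative, so an invertible derivative at $x_0$ implies $\Psi_{P_0}(x_0)\ne0$. We may therefore take $V$ away from the origin. Depths vanish at infinity, so on a large ball $B$ the degree at the values in $V$ is zero. Hence, for $P$ near $P_0$, both $\Psi_P(W)$ and $\Psi_P(B\setminus W)$ contain $V$.

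Choose such a $P$ whose density is positive outside $W$ and vanishes on $W$ except on a set of very small measure. By the common Lipschitz bound, the image of that set has measure less than $\lambda(V)$, and null sets have null images. So $g_P=0$ on a subset of $V$ of positive measure, while $g_P>0$ almost everywhere on $V$. This is a contradiction.

*Case $p<d$.* After renumbering, choose a point of differentiability $x_0$ and linear forms $\ell_j$ such that

$$F=(D_1,\dots,D_p,\ell_{p+1},\dots,\ell_d)$$

has an invertible derivative at $x_0$ when $P=P_0$. Write $F=(F',\ell_d)$. Take $W$ and $V=V'\times I$ as above, and let $P$ be absolutely continuous and near $P_0$.

Let $b\in C_c^\infty(V')$ have integral one (with $b=1$ if $d=1$), let $\varphi\in C_c^\infty(I)$, and let $\chi$ be smooth on $\mathbb R^d$. The Lipschitz function $h=\chi(\Psi_P)\,b(F')\,\varphi(\ell_d)$ vanishes near $\partial W$, so $\int_W\det\nabla(F',h)=0$.

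Expand $\nabla h$ by the product rule. The derivative of $b(F')$ contributes nothing to the determinant. Neither does the derivative of $\chi(\Psi_P)$, because $\nabla\Psi_P$ has rank at most $p$ almost everywhere. Therefore

$$\int_W\chi(\Psi_P)\,b(F')\,\varphi'(\ell_d)\det\nabla F\,dx=0.$$

This says that the image of a finite signed measure under $\Psi_P$ is zero. So the identity holds for every bounded Borel function $\chi$.

Choose $P$ near $P_0$ whose density is positive exactly where $\ell_d\in E$, with $E$ a fine periodic union of intervals filling half of the line. Take $\chi=1_{\{g_P>0\}}$. The change of variables formula with degree gives $\int1_E\varphi'=0$ for all $\varphi\in C_c^\infty(I)$. This is impossible, since $1_E$ is not almost everywhere constant on $I$.

(ii) Let $\Psi_P$ be the vector of the $J$ given depths. Take a convex body $M=-M$ whose only affine symmetries are $\pm I$. Let $h$ range over a small sphere centred at zero in a $(J+1)$-dimensional space of continuous odd functions on $M$. Let $P_h$ have density $1/\lambda(M)+h>0$ on $M$. Its symmetry group is trivial.

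Fix $x\ne0$. By the Borsuk–Ulam theorem, $\Psi_{P_h}(x)=\Psi_{P_{-h}}(x)$ for some $h$. By (D1), the right-hand side equals $\Psi_{P_h}(-x)$. □

**Proof of Theorem 3.4:**

*Step 1: Reduction to density estimation.* By Hoeffding's inequality, the validated rule has excess risk within $O_P(\sqrt{\log n/n})$ of the best of the $n$ competing rules. For (i) and (ii) it therefore suffices to exhibit good deterministic parameters.

Let $N_i$ be the size of class $i$ in the second part, and let $\widehat\pi_i$ be its proportion. Both rules maximise $\widehat\pi_i\widehat f_i(x)$, where $\widehat f_i(x)$ is the fraction of these $N_i$ points lying in the neighbourhood, divided by its volume. By (1),

$$\mathcal E\le\int\min\Big\{\sum_i\pi_if_i,\ 2\max_i|\widehat\pi_i\widehat f_i-\pi_if_i|\Big\}\,dx. \tag{15}$$

We have $\widehat\pi_i-\pi_i=O_P(n^{-1/2})$, and all class sizes are of order $n$ with probability tending to one.

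Consider one class and drop its index. We may assume that it is standardised, so that $G=G(P)\subset\mathbb O$. Condition on the labels and on the first part. Let $V_\epsilon(x)=\lambda(L(x,\epsilon))$, let $\bar f_\epsilon(x)$ be the average of $f$ over $L(x,\epsilon)$, and put

$$e_\epsilon(x)=\sup_{0<t\le\epsilon}|\bar f_t(x)-f(x)|.$$

For rule (4), the binomial variance gives

$$\mathsf E|\widehat f-f|\le e_\epsilon+\big(\bar f_\epsilon/(NV_\epsilon)\big)^{1/2}. \tag{16}$$

Now consider rule (3). The level sets of our depths are Lebesgue null. Hence $U=P(L(x,\epsilon_k))$ is distributed as the $k$th order statistic of $N$ uniform variables. For every $\epsilon>0$,

$$|\bar f_{\epsilon_k}-f|\le e_\epsilon+U/V_\epsilon.$$

This is clear if $\epsilon_k\le\epsilon$. Otherwise both $\bar f_{\epsilon_k}$ and $\bar f_\epsilon$ lie in $[0,U/V_\epsilon]$.

We have $\widehat f=Z\bar f_{\epsilon_k}$ with $Z=k/(NU)$. For $3\le k\le N$, the beta distribution gives $\mathsf EZ\le2$ and $\mathsf E(Z-1)^2\le(k+2)/((k-1)(k-2))$. Therefore

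$$\mathsf E|\widehat f-f|\le2e_\epsilon+k/(NV_\epsilon)+Cfk^{-1/2}. \tag{17}$$

*Step 2: Consistency.* Take $\epsilon\asymp n^{-1/(3d)}$ and $k\asymp n^{1/2}$, and let $x$ range over a fixed ball. By (6) and (D4), with probability tending to one the neighbourhoods $L(x,\epsilon)$ lie in a fixed bounded set and satisfy

$$V_\epsilon(x)\ge c\epsilon^d,\qquad L(x,\epsilon)\subset L(x,2\epsilon;P).$$

Given $\eta>0$, choose a Lipschitz $G$-invariant function $\phi$ with $\int|f-\phi|<\eta$. It is obtained by averaging a Lipschitz approximation over $G$. Let $M(x)$ be the supremum of the averages of $|f-\phi|$ over $L(x,t)$, $0<t\le1$. Then

$$e_\epsilon(x)\le|f-\phi|(x)+M(x)+\operatorname{Lip}(\phi)\,\omega(x,2\epsilon;P).$$

The last term tends to zero almost everywhere, by Theorem 3.2(i) and compactness.

The sets $L(x,t)$ are preimages of centred cubes in $\mathbb R^{d+1}$ under the estimated outlyingness vector. Apply the Besicovitch covering theorem for cubes [13] to the images of the measures $\lambda$ and $|f-\phi|\lambda$. It gives $\lambda\{M>t\}\le C_d\eta/t$, whatever the first part of the sample is.

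As $\eta$ is arbitrary, $e_\epsilon\to0$ in $\lambda\times\mathsf P$-measure on every ball. By (16) and (17), the same holds for $\widehat f-f$. Dominated convergence in (15) proves (i).

*Step 3: Rates.* Take $R$ to be a large multiple of $\log n$, so that the complement of $B_R$ contributes $O(1/n)$ to (15). Let $\epsilon\to0$ with $\epsilon\ge cn^{-1/3}$. By (9) and (10), with probability tending to one,

$$\{y:\operatorname{dist}(y,Gx)\le\epsilon/4\}\subset L(x,\epsilon)\subset L(x,2\epsilon;P)\qquad\text{for all }x\in B_R.$$

The density is Lipschitz and $G$-invariant, so $e_\epsilon\le C\omega(\cdot,2\epsilon;P)$. By (7), $\int_{B_R}e_\epsilon\le C\epsilon(\log n)^{2\gamma}$.

Choose $x_0$ with an orbit of maximal dimension. Let $E$ be the orthogonal complement of the tangent space of this orbit at $x_0$, so that $\dim E\le m$. Every orbit meets $E$: a point $y$ that maximises $y\cdot x_0$ on its orbit satisfies $y\cdot Ax_0=0$ for all $A$ in the Lie algebra of $G$.

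Consequently $B_R$ is covered by at most $C(R/\epsilon)^m$ tubes of radius $\epsilon/8$ around orbits. If $x\in B_R$ lies in such a tube, then $L(x,\epsilon)$ contains the whole tube. Each tube therefore contributes at most one to the integral of $1/V_\epsilon$, and

$$\int_{B_R}\frac{dx}{V_\epsilon(x)}\le C(R/\epsilon)^m.$$

A Lipschitz density is bounded. Integrate (16), using the Cauchy–Schwarz inequality, and integrate (17). Up to powers of $\log n$, the conditional mean of $\int_{B_R}|\widehat f-f|$ is at most

$$\epsilon+(n\epsilon^m)^{-1/2}\ \text{ for (4)},\qquad \epsilon+\frac k{n\epsilon^m}+k^{-1/2}\ \text{ for (3)}.$$

Take $\epsilon\asymp n^{-1/(m+2)}$ in the first case. Take $\epsilon\asymp n^{-1/(m+3)}$ and $k\asymp\epsilon^{-2}$ in the second. Markov's inequality and (15) prove (ii).

*Step 4: The lower bound.* We use the multiscale argument for individual lower bounds, as in [2]. The map

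$$\tau(x)=\big(x_1,\dots,x_{m-1},|(x_m,\dots,x_d)|\big)$$

is invariant under the orthogonal group of the last $d-m+1$ coordinates, whose generic orbits have codimension $m$. Let $f_0$ be a radial, compactly supported Lipschitz density that is a positive constant on $\tau^{-1}([1,2]^m)$.

Take disjoint slabs $S_j\subset[1,2]^m$ of thickness $1/(2j^2)$. For large $j$, pack $S_j$ with a number of order $2^{jm}/j^2$ of cubes of side $2^{-j}$. On each cube let $h$ be a small fixed multiple of the distance to its boundary, with an independent random sign. Let $h=0$ elsewhere. The formulas

$$\pi_1f_1=(f_0+h\circ\tau)/2,\qquad\pi_2f_2=(f_0-h\circ\tau)/2$$

define a problem of the required kind for every choice of signs.

Let $n=2^{j(m+2)}$. Changing the sign on one cube of $S_j$ changes the law of an observation by $O(1/n)$ in squared Hellinger distance. So every guess of this sign from the training set errs with probability at least some $c>0$.

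Averaged over signs and samples, the part of (1) coming from $\tau^{-1}(S_j)$ is therefore at least $c2^{-j}/j^2$. It never exceeds $C2^{-j}/j^2$. Hence it exceeds $c'2^{-j}/j^2$ with joint probability at least $c'>0$.

By the reverse Fatou lemma, there is one choice of all the signs for which the conditional probability of this event is at least $c'/2$ for infinitely many $j$. This proves (iii). □
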